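# Inverting Evolution from Corrupted Data on Trees of Bounded Diameter

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for phylogeny reconstruction usually assume that one tree generated every column of an alignment. We ask how well that tree can be learned, in variational distance, when an $\epsilon$ fraction of the columns is arbitrary.

We consider two-state Cavender-Farris trees with a uniform root. Following Farach and Kannan, we assume that any two of the $n$ species disagree with probability at most $1/2-\alpha$. Edges may be arbitrarily short. For constant $\alpha$, their algorithm has error $O(n\epsilon)$, while exhaustive search has error $O(\epsilon)$.

For every fixed $\gamma>0$, we give an algorithm with error $O(\sqrt n\,\epsilon^{1-\gamma}/\alpha^2)$ whose running time and sample size are polynomial in $n$ and $1/\epsilon$. When this bound is below 1, it also bounds the sum of the errors in all edge lengths.

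We show that the factor $\sqrt n$ is essentially optimal for statistical query algorithms, a class that includes ours. Even for $\alpha=1/10$, polynomially many queries of inverse polynomial tolerance leave an error of order $\min(1,\sqrt n\,\epsilon/\mathrm{polylog}\,n)$.

# 1 Introduction

A phylogeny is usually inferred from an alignment, which has one row per species and one column per site. Statistical methods treat the columns as independent outputs of a random process on the unknown tree. Farach and Kannan [11] proposed judging an inferred tree by the variational distance between its output distribution and the true one. They gave a polynomial-time algorithm that converges in this sense.

They also noted that identically distributed columns are a doubtful assumption. Some columns are misaligned, and others have a different history. Collecting more data does not dilute them. This leads to the following problem.

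**Input:** An alignment in which most columns come from one tree and the rest are arbitrary.

**Output:** A tree close to that one.

We want to know how the damage done by the bad columns grows with the number of species when the algorithm must be efficient.

## 1.1 A Stochastic Model with Corrupted Columns

A *Cavender-Farris tree* (CFT) $S$ has $n$ species at its leaves and a length $w_e\ge0$ on each edge. To generate a column $x\in\{\pm1\}^n$, give the root a uniformly random sign, and change the sign across each edge $e$ independently with probability $(1-e^{-w_e})/2$. Equivalently, $e$ *fires* a Poisson number of times with mean $w_e/2$, and each firing reverses the signs of all species below $e$.

Let $P_S$ be the distribution of $x$. If $d(i,j)$ is the length of the path from $i$ to $j$, then $\mathbb E\,x_ix_j=e^{-d(i,j)}$. We call $S$ *$\alpha$-bounded* if $e^{-d(i,j)}\ge2\alpha$ for all $i,j$. This bound on the diameter is the assumption made in [11].

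Each edge splits the species into two sets. A split that does not occur in a tree is given length 0.

**Definition:** The *variational distance* and the *weighted Robinson-Foulds distance* [21] are
$$V(S,S')=\sum_x|P_S(x)-P_{S'}(x)|,\qquad RF(S,S')=\sum_{\text{splits }e}|w_e-w'_e|.$$

The firings of two trees can be coupled so that they differ with probability at most $RF/2$. Hence
$$V(S,S')\le RF(S,S').\tag{1}$$

**Problem:** Robust inversion of evolution.

**Input:** Numbers $\alpha,\epsilon$ and an *$\epsilon$-corrupted sample*. That is, $k$ columns are drawn independently from an $\alpha$-bounded CFT $S$, and an adversary who has seen them replaces at most $\epsilon k$ of them.

**Output:** A CFT $\hat S$ for which $V(\hat S,S)$ is small.

For clean data, Ambainis et al. [2] sharpened the bounds of [11], and Cryan, Goldberg and Goldberg [6] removed the dependence on $\alpha$. Kandiros et al. [15] greatly reduced the number of samples needed without $\alpha$. Mossel and Roch [19] showed that general Markov models with more states are as hard to learn as noisy parities.

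For corrupted data and constant $\alpha$, two bounds follow easily from known methods. The algorithm of [11] has error $O(n\epsilon)$, as Lemma 4 below shows. The minimum distance estimate [7], applied to all trees with rounded lengths, has error $O(\epsilon)$ but takes exponential time.

Starting with [8, 18], gaps of this kind have been closed for many models by efficient algorithms whose error does not grow with the dimension. Examples include balanced Bayesian networks of known structure [5] and Ising models under Dobrushin's condition [10]. For trees, Boix-Adserà, Bresler and Koehler [4] robustly learn the small marginals of fully observed models, and Zhang and Tan [22] study exact recovery of a latent topology from corrupted samples. We know of no efficient algorithm that improves on $O(n\epsilon)$ for our problem.

We prove three results.

1. A *distance method*, which sees only the marginals of pairs of species, can be forced to make a constant error with $\epsilon=O(\log^2n/n)$, even for $\alpha=1/10$ (Theorem 1).
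2. For the same $\alpha$, a statistical query algorithm with polynomially many queries and inverse polynomial tolerance has error $\Omega(\min(1,\sqrt n\,\epsilon/\mathrm{polylog}\,n))$ (Theorem 2).
3. For every fixed $\gamma>0$, a polynomial-time algorithm learns $\alpha$-bounded CFTs with error $O(\sqrt n\,\epsilon^{1-\gamma}/\alpha^2)$ (Theorem 3).

So fix $\alpha\le1/10$ and a small constant target error. The tolerable fraction of bad columns is about $1/n$ for distance methods, about $1/\sqrt n$ for efficient statistical query algorithms, and a constant for exhaustive search.

Both the difficulty and the lower bound come from edges shorter than $\epsilon$. The adversary can hide any one of them, but together they may fire in far more than an $\epsilon$ fraction of the columns. When such an edge has many species below it, its firing makes a clean column look like an outlier. Our main device damps these columns in such a way that the remaining correlations are nearly those of another tree, close to the true one.

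Section 2 contains the lower bounds. Section 3 presents the algorithm and its analysis. Section 4 lists the questions that remain.

# 2 Lower Bounds

In this section $n$ is sufficiently large. We need only a weak form of corruption. An *$\epsilon$-contamination* of $S$ is a mixture $(1-\epsilon)P_S+\epsilon N$, where $N$ is any distribution.

Let $s=2\lceil8\ln n\rceil$ and $m=\lfloor(n-1)/s\rfloor$. Let $0<\tau\le1/2$ and $q=\tau/m$. Let $\pi$ be a family of $m$ disjoint *blocks*, each consisting of $s$ of the species $2,\dots,n$.

The tree $S_\pi$ has a central node, joined to species 1 by an edge of length 0. Each block has a node of its own. This node is joined to the centre with change probability $q$, and to each species of the block with change probability $1/4$. The remaining species are joined to the centre with change probability $1/4$. Setting $q=0$ gives a star $S_*$ that does not depend on $\pi$. All these trees are $(1/10)$-bounded.

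Put $y_i=x_1x_i$ for $i\ge2$. The sign $x_1$ is uniform and independent of $y$.

**Lemma 1** *$V(S_\pi,S_*)\ge\tau$.*

**Proof:** Let $E$ be the event that the sum of the $y_i$ over some block is at most 0. Hoeffding's inequality gives $P_{S_*}(E)\le me^{-s/8}\le1/n$.

In $S_\pi$, the sign changes on some block edge with probability $1-(1-q)^m\ge3\tau/4$. Given that this happens, $E$ has probability at least $1-n^{-2}$. Given that it does not, the column has law $P_{S_*}$. So $V\ge2(3\tau/4)(1-2/n)\ge\tau$. ∎

## 2.1 A Lower Bound for Distance Methods

**Theorem 1** *For some $\epsilon=O(\log^2n/n)$, two $(1/10)$-bounded CFTs at variational distance at least $2/3$ have $\epsilon$-contaminations with the same marginal on every pair of species.*

**Proof:** The first tree is $S_\pi$ with $\tau=1/2$. The second is the star in which every species has the same distance to the centre as in $S_\pi$. The event $E$ has probability at least $3/8-o(1)$ in the first and $o(1)$ in the second.

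Contaminate the star with uniform columns. Contaminate $S_\pi$ with columns that have an independent uniformly random balanced vector on each block, and independent uniform signs elsewhere.

Single species are then unbiased, and the two mixtures agree on pairs not in a common block. Within a block, the correlations are $(1-\epsilon)/4-\epsilon/(s-1)$ and $(1-\epsilon)(1-2q)^2/4$. These agree when $\epsilon/(1-\epsilon)=(s-1)q(1-q)$. ∎

## 2.2 A Statistical Query Lower Bound

A *statistical query algorithm* [16] adaptively chooses functions $f:\{\pm1\}^n\to[-1,1]$. For each one it receives a number that is within a given *tolerance* of $\mathbb Ef$ under the contaminated distribution. Its computation is unrestricted.

Our trees resemble the planted biclique distributions of Feldman et al. [12]. We use the contamination to cancel their low moments, an idea due to Diakonikolas, Kane and Stewart [9]. The block edges contribute additively to $V$, but only in quadrature to the low moments. This is the source of the factor $\sqrt n$.

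Let $\Lambda=\log_2n$ and $J=\lceil\Lambda^2\rceil$. Fix an integer $1\le b\le\Lambda$, and take
$$\tau=\min\big(1/2,\ \epsilon\sqrt n/\Lambda^{4b}\big).$$
Our contaminations keep $x_1$ uniform and independent of $y$, so we may regard queries as functions of $y$. Norms and inner products refer to the law $Q$ of $y$ under $S_*$.

Let $u_i=2$ if $y_i=-1$, and $u_i=-2/3$ otherwise. Then $1+u_i$ is the likelihood ratio of a reversed coordinate. The products $u_A=\prod_{i\in A}u_i$ are orthogonal, with $\|u_A\|_2^2=(4/3)^{|A|}$.

Let $Z$ be the union of the blocks whose edge changes sign, except that $Z=\emptyset$ if there are more than $J$ such blocks. The exception has probability at most $2^{-J-1}$. The density of $P_{S_\pi}$ with respect to $Q$ is therefore within $2^{-J}$, in $L^1$, of
$$\sum_A\Pr[A\subseteq Z]\,u_A=1+G_\pi+H_\pi .$$
Here $G_\pi$ collects the terms with $1\le|A|\le b$, and $H_\pi$ collects those with $|A|>b$.

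**Lemma 2** *Each $S_\pi$ has an $\epsilon$-contamination under which every query $f$ has expectation within $|\langle f,H_\pi\rangle|+3\cdot2^{-J}$ of $\mathbb E_Qf$.*

**Proof:** We have $\Pr[A\subseteq Z]\le q$ for nonempty $A$. Also $|Z|\le Js$ and $\Pr[Z\ne\emptyset]\le\tau$. Hence
$$\|G_\pi\|_2^2\le q\sum_{1\le|A|\le b}\Pr[A\subseteq Z](4/3)^{|A|}\le q\tau(2Js)^b .$$

Hypercontractivity [20, Ch. 10] states that a polynomial $G$ of degree $b$ in independent bits, each taking both values with probability at least $1/4$, satisfies $\|G\|_J\le(2\sqrt J)^b\|G\|_2$. So
$$\|G_\pi\|_J\le\tau(8J^2s)^{b/2}/\sqrt m\le\tau\Lambda^{4b}/(4\sqrt n)\le\epsilon/4 .$$

Let $\bar G$ equal $G_\pi$ where $|G_\pi|\le\epsilon/2$, and 0 elsewhere. Then $\|G_\pi-\bar G\|_1\le\mathbb E(2|G_\pi|/\epsilon)^J\le2^{-J}$, and so $|\mathbb E\bar G|\le2^{-J}$.

The function $1-\frac{1-\epsilon}{\epsilon}(\bar G-\mathbb E\bar G)$ is nonnegative and has mean 1. Take it as the density of $N$. The density of the mixture is then within $3\cdot2^{-J}$ of $1+(1-\epsilon)H_\pi$ in $L^1$. ∎

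**Lemma 3** *For a fixed query $f$ and uniformly random $\pi$, $\mathbb E\langle f,H_\pi\rangle^2\le n^{-(b+1)/3}$.*

**Proof:** Let $(\pi',Z')$ be an independent copy of $(\pi,Z)$, and let $I=|Z\cap Z'|$. By orthogonality,
$$0\le\langle H_\pi,H_{\pi'}\rangle\le\mathbb E\big[(7/3)^I\,\mathbf 1_{I>b}\mid\pi,\pi'\big].$$
The sets $Z,Z'$ are independent and exchangeable, and have size at most $Js$. So $\Pr[I\ge i]\le((Js)^2/(n-1))^i$. Jensen's inequality now gives
$$\mathbb E\langle H_\pi,H_{\pi'}\rangle^2\le\sum_{i>b}\Big(\frac{6(Js)^2}{n-1}\Big)^i\le n^{-2(b+1)/3}.$$
Finally, by Cauchy-Schwarz,
$$\mathbb E\langle f,H_\pi\rangle^2=\langle f\otimes f,\ \mathbb E\,H_\pi\otimes H_\pi\rangle\le\big(\mathbb E\langle H_\pi,H_{\pi'}\rangle^2\big)^{1/2}.\qquad∎$$

**Theorem 2** *Let $n$ be sufficiently large, let $0<\epsilon\le1/2$, and let $b$ be an integer with $1\le b\le\log_2n$. Consider a statistical query algorithm that makes at most $n^{b/9}$ queries of tolerance $n^{-b/9}$ and outputs any distribution. There are a $(1/10)$-bounded CFT $S$, an $\epsilon$-contamination of it, and valid answers for which, with probability at least $1/3$, the variational distance from the output to $P_S$ is at least*
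$$\tfrac14\min\big(1,\ \epsilon\sqrt n/(\log_2n)^{4b}\big).$$

**Proof:** Run the algorithm with every query $f$ answered by $\mathbb E_Qf$. These answers are valid for $S_*$, and the run does not depend on $\pi$.

By Lemmas 2 and 3 and Markov's inequality, a given answer is invalid for the contamination of a random $S_\pi$ with probability at most $4n^{-b/9-1/3}$. So all the answers are valid for it with probability $1-o(1)$.

Suppose the error were always below $\tau/2$ with probability at least $2/3$. Then some output would be at distance less than $\tau/2$ from both $P_{S_*}$ and $P_{S_\pi}$. This contradicts Lemma 1. ∎

**Remark.** Choosing $b$ of order $\gamma\log n/\log\log n$ shows that error $n^{1/2-\gamma}\epsilon$ requires $n^{\Omega(\gamma\log n/\log\log n)}$ queries, or a correspondingly small tolerance.

# 3 A Robust Method and Its Analysis

Fix $\gamma\in(0,1)$ and an even integer $t\ge2/\gamma$. Put $\ell=\lfloor\log_2n\rfloor+1$. Constants in $O(\cdot)$ depend only on $\gamma$. We assume throughout that
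$$\sqrt n\,\epsilon/\alpha\ \text{ is at most a sufficiently small constant.}\tag{2}$$
We ignore the rounding of real numbers, since inverse polynomial precision suffices everywhere.

**Algorithm Outline:**

1. Compute a rough tree $T$ by the method of [11].
2. Cover $T$ by shallow overlapping windows. Choose a bag of representative species for each window.
3. Damp the columns that have too many disagreements within bags.
4. Filter the columns by a semidefinite program, and estimate the distances within each bag.
5. Fit a tree to each bag.
6. Assemble these trees into $\hat S$.

## 3.1 The Rough Tree and Its Windows

Let $X$ be the set of species. Add a copy $r\notin X$ of species 1, and root all trees at $r$. We identify an edge with its *cluster*, the set $B\subseteq X$ below it. For $i,j\in X$, let
$$g(i,j)=\tfrac12\big(d(r,i)+d(r,j)-d(i,j)\big)$$
be the depth of their last common ancestor. For any nonempty set $B\subseteq X$, put
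$$\mathrm{bot}(B)=\min_{i,j\in B}g(i,j),\qquad\mathrm{top}(B)=\max_{i\in B,\ j\in X\setminus B}g(i,j)\quad(B\ne X).$$

For $h>0$, the relation $g(i,j)\ge h$ is an equivalence relation on $\{i:g(i,i)\ge h\}$. We call its classes the *classes at depth $h$*. The length $w_B$ is the measure of the set of depths at which $B$ is a class. So for $B\ne X$,
$$w_B=\max(0,\ \mathrm{bot}(B)-\mathrm{top}(B)).\tag{3}$$

The index 0 marks the same quantities for $T$. Let $\delta=20\epsilon/\alpha$.

**Lemma 4** *Suppose each $x_ix_j$ has an average over the original columns within $\epsilon$ of its expectation. Then we can find in polynomial time a tree $T$, whose lengths are multiples of $\epsilon/n$, such that $|d-d_0|\le\delta$, $|g-g_0|\le\delta$ and $|w_B-w^0_B|\le2\delta$ for all $B$.*

**Proof:** The observed correlations are within $3\epsilon\le\alpha$ of the true ones. Their negative logarithms are therefore within $3\epsilon/\alpha$ of $d$.

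Agarwala et al. [1] find, in polynomial time, a tree whose $L_\infty$ distance from a given distance matrix is at most three times the optimum. This tree is within $12\epsilon/\alpha$ of $d$. Rounding its lengths adds at most $2\epsilon\le\epsilon/\alpha$. The bounds on $d$ and $g$ follow, and (3) gives the bound on $w$. ∎

Extend the clusters of $T$ to a binary hierarchy $\mathcal H$ on $X$. For $B\in\mathcal H$, let $\mathrm{rep}(B)$ be the species reached from $B$ by always moving to the smaller child, with ties broken in a fixed way. If $A\subseteq B$ are in $\mathcal H$ and $\mathrm{rep}(B)\in A$, then $\mathrm{rep}(A)=\mathrm{rep}(B)$. At most $\ell$ members of $\mathcal H$ share a representative.

Let $\lambda=10\delta$. For an integer $j$, let $\Pi_j$ be the partition of $X$ that puts two distinct species together when $g_0\ge j\lambda$ for them. Its parts belong to $\mathcal H$.

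**Definition:** A *window* is a pair $W=(j,C)$, where $C\in\Pi_{j-1}$ contains at least two parts of $\Pi_{j+2}$. These parts are its *cells*. Its *outgroup* $o$ is the representative of the sibling of $C$ in $\mathcal H$, or $r$ if $C=X$. Its *bag* $Y$ consists of $o$ and the representatives of the cells.

A *slot* is a window together with one element of its bag. From now on, a *pair* $p$ means two slots of the same window. We give it weight $\omega_p=2/|Y|$.

A set $B$ *separates* $p$ if it contains exactly one of the two species. Let $\kappa(B)$ be the total weight of the pairs that $B$ separates. Taking the smaller side of $B$ in each bag shows that
$$\text{the pairs separated by }B\text{ can be covered by at most }\kappa(B)\text{ slots.}\tag{4}$$

Call $B$ *long* if $w^0_B>3\lambda$. By Lemma 4, long clusters are clusters of $S$. Call the other clusters of $S$ *short*. Put
$$\mu_p=e^{-d_0(p)},\qquad\theta_p=\exp\Big(-\sum_{B\text{ long, separating }p}w_B\Big)\ \ge\ 2\alpha .$$

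**Lemma 5** *There is a number $\beta=O(\ell\delta)$ for which the following hold.*

*(a) There are at most $9n$ slots, and $\sum_p\omega_p\le9n$.*

*(b) Each pair is separated by at most $2\ell+1$ long clusters.*

*(c) Each long cluster has $\kappa(B)\le18\ell$.*

*(d) The short clusters separating a pair $p$ have total length at most $\beta$ in $S$, and $|\theta_p-\mu_p|\le\beta$.*

**Proof:** A window with $c$ cells has $c+1\le3(c-1)$ slots. The sum of $c-1$ over all windows is $\sum_j(|\Pi_{j+2}|-|\Pi_{j-1}|)\le3n$. This gives (a).

Suppose $B\in\mathcal H$ separates a pair of the window $(j,C)$. There are three cases:

- $B$ lies strictly between a cell and $C$.
- $B=C$.
- $B$ is contained in a cell or in the sibling of $C$, and has the same representative as that set.

In the first case, $\mathrm{top}_0(B)\ge(j-1)\lambda$ and $\mathrm{bot}_0(B)<(j+2)\lambda$. Such clusters are not long, and those separating a given pair have total length at most $6\lambda$ in $T$. The other cases account for at most $2\ell+1$ clusters per pair. This gives (b).

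It also shows that the clusters of $T$ that separate $p$ and are not long have total length $O(\ell\delta)$. By Lemma 4 and (b), the long clusters separating $p$ have the same total length in $S$ and $T$ up to $O(\ell\delta)$. Since $|d(p)-d_0(p)|\le\delta$, we get (d).

A set $A$ is a cell of at most three windows, because this requires $(j-1)\lambda\le\mathrm{top}_0(A)<(j+2)\lambda$. The same argument with $\mathrm{bot}_0$ shows that it is the set $C$ of at most three windows. So a long cluster splits at most $6\ell+3$ bags. In each it separates one slot from the rest, which adds at most 2 to $\kappa$. This gives (c). ∎

Call two pairs *linked* if some long cluster separates both. Put $\Gamma=18\ell(2\ell+1)$. The pairs linked to a given pair have total weight at most $\Gamma$. By (4), they can be covered by at most $\Gamma$ slots.

## 3.2 Goodness of Estimates

**Definition:** A *matching* is a set of pairs with no slot in common. The *matching norm* $\|\Delta\|$ of a vector indexed by pairs is the maximum of $\sum|\Delta_p|$ over all matchings.

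Lemma 4 estimates the distances with error $O(n\delta)$ in this norm. We aim for an error of roughly $\sqrt n\,\delta$, measured from a tree $S'$ close to $S$. Until Lemma 9, the tree $T$ is fixed and expectations refer to a fresh column from $P_S$.

For a pair $p$ with species $i,j$, write $x_p=x_ix_j=\xi_p\zeta_p$. Here $\xi$ records the sign changes caused by long clusters, and $\zeta$ those caused by short clusters. These are independent, and $\mathbb E\xi_p=\theta_p$. Define
$$U(x)=\sum_{p:\,x_p=-1}\omega_p,\qquad Z=\sum_{p:\,\zeta_p=-1}\omega_p,\qquad U_0=\sum_p\omega_p\frac{1-\mu_p}2 .$$

Let $K=c\sqrt n\,\ell^2$, where $c$ is a large constant depending on $t$. We take $c\ge162$, so that $K\ge3\sqrt n\,\Gamma$. By (2), we may assume that $\beta$ is small and $9n\beta\le K/10$.

Let $\Phi$ equal 1 up to $U_0+3K$, equal 0 from $U_0+4K$ on, and be linear in between. The *damping factor* of a column is $\phi=\Phi(U(x))$.

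**Lemma 6** *We have $\mathbb E\phi\ge0.9$. For every $\zeta$ with $Z\ge3K/\alpha$, we have $\Pr[\phi>0\mid\zeta]\le(18n)^{-t}$.*

**Proof:** We have
$$\mathbb E[U\mid\zeta]=\sum_p\omega_p\frac{1-\theta_p}2+\sum_{p:\,\zeta_p=-1}\omega_p\theta_p .$$
This lies between $U_0-K+2\alpha Z$ and $U_0+K+Z$.

Given $\zeta$, the score $U$ is a function of at most $2n$ independent signs, one for each long cluster. Each sign changes $U$ by at most $18\ell$. By the bounded differences inequality, $U$ deviates from its conditional mean by more than $K$ with probability at most $2e^{-c^2\ell^2/324}\le(18n)^{-t}$.

This proves the second claim. For the first, Lemma 5 gives $\mathbb EZ\le9n\beta/2\le K/20$, so $Z\le K$ with probability at least $0.95$. ∎

Damping by $\phi$ would bias the long edges. To avoid this, let $U_p$ be the score $U$ with the pairs linked to $p$ left out, and put
$$\phi_p=\Phi(U_p),\qquad R_p=\mathbb E[\phi_px_p]/\mathbb E[\phi_p].$$
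Note that $0\le\phi_p-\phi\le\Gamma/K\le1/\sqrt n$.

**Lemma 7** *There is a tree $S'$, all of whose clusters are clusters of $S$, such that $RF(S,S')=O(\sqrt n\,\beta)$ and, for every pair,*
$$\alpha\le R_p\le1,\qquad|d'(p)+\ln R_p|=O(\beta^2+\beta/\sqrt n).$$

**Proof:** Let $N_B$ be the number of firings of $B$. Set $w'_B=w_B$ for long $B$, and $w'_B=2\,\mathbb E[\phi N_B]/\mathbb E\phi$ for short $B$.

Since $N_B$ is Poisson, $\mathbb E[\phi N_B]$ equals $w_B/2$ times the expectation of $\phi$ after one extra firing of $B$. That firing changes $\phi$ by at most $\kappa(B)/K$. By Lemma 5,
$$\sum_B|w'_B-w_B|\le\frac1{0.9K}\sum_{B\text{ short}}w_B\kappa(B)\le\frac{\beta\sum_p\omega_p}{0.9K}=O(\sqrt n\,\beta).$$

Fix $p$. Neither $\phi_p$ nor $\zeta_p$ depends on the long clusters that separate $p$. Hence $R_p=\theta_p\,\mathbb E[\phi_p\zeta_p]/\mathbb E\phi_p$.

Write $\zeta_p=(-1)^N$, where $N$ is the sum of $N_B$ over the short clusters separating $p$. Then $|(-1)^N-1+2N|\le2N(N-1)$, and the right side has expectation at most $\beta^2$. Replacing $\phi_p$ by $\phi$ changes $2\,\mathbb E[\phi_pN_B]/\mathbb E\phi_p$ by $O(w_B/\sqrt n)$. Therefore
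$$R_p=\theta_p\Big(1-\sum_{B\text{ short, separating }p}w'_B+O(\beta^2+\beta/\sqrt n)\Big).$$
The sum is $O(\beta)$. The bounds on $R_p$ follow, and taking logarithms finishes the proof. ∎

To estimate $R_p$, we need the mean of the vector $\Psi(x)$ with coordinates $\Psi_p=\phi\cdot(x_p-\mu_p)$. We use the filtering method of [8] with higher moments, as in [14, 17]. We relax the search over test directions to a semidefinite program, as was done for sparse directions in [3].

**Definition:** A *test* is an array $M$, indexed by $t$-tuples of pairs, with two properties.

1. It is positive semidefinite as a matrix indexed by $(t/2)$-tuples.
2. There are nonnegative symmetric arrays $L_0=1,L_1,\dots,L_t$, with $L_i$ indexed by $i$-tuples, such that $|M|\le L_t$ entrywise and, for every slot and all $p_1,\dots,p_i$,
$$\sum_{p\text{ containing the slot}}L_{i+1}(p_1,\dots,p_i,p)\le L_i(p_1,\dots,p_i).\tag{5}$$

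If $a$ is $\pm1$ on a matching and 0 elsewhere, then $a^{\otimes t}$ is a test. Put $s_M(x)=\langle M,\Psi(x)^{\otimes t}\rangle$. The entries of $L_t$ sum to at most $(9n)^t$, so $0\le s_M\le(18n)^t$.

**Lemma 8** *There is a number $H=O(K/\alpha)$ such that $\mathbb Es_M\le H^t-1$ for every test $M$.*

**Proof:** Condition on $\zeta$. If $Z\ge3K/\alpha$, Lemma 6 bounds the conditional expectation by 1. So assume $Z<3K/\alpha$. Since $M$ is positive semidefinite, replacing $\phi$ by 1 can only increase $s_M$.

Write $x_p-\mu_p=f_p+h_p$, where $f_p=\zeta_p(\xi_p-\theta_p)$ and $h_p=\zeta_p\theta_p-\mu_p$. The conditional expectation of $s_M$ is at most
$$\sum_{I\subseteq\{1,\dots,t\}}\ \sum_{p_1,\dots,p_t}L_t(p_1,\dots,p_t)\,\Big|\mathbb E\prod_{i\in I}f_{p_i}\Big|\,\prod_{i\notin I}|h_{p_i}| .$$

Fix $I$. We have $|h_p|\le\beta+2\cdot\mathbf 1_{\zeta_p=-1}$. By (4), the pairs with $\zeta_p=-1$ are covered by at most $Z$ slots. So by (5), summing out an index outside $I$ costs a factor of at most $9n\beta+2Z\le7K/\alpha$.

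The remaining expectation is at most $2^{|I|}$ in absolute value. It vanishes if some index $i\in I$ has $p_i$ linked to the pair of no other index in $I$. Indeed, $f_{p_i}$ then has mean zero and is independent of the other factors. So in every nonzero term, the links contain a spanning forest on $I$ with at most $|I|/2$ components.

There are at most $(t+1)^t$ forests. Fix one, root its components, and sum out its indices from the leaves inward, using (5) and symmetry. A root costs at most $9n$, and any other index costs at most $\Gamma$. The product is at most $(3\sqrt n\,\Gamma)^{|I|}\le K^{|I|}$.

Altogether, the conditional expectation is at most $(28(t+1)K/\alpha)^t$. ∎

**Lemma 9** *Let $k\ge(n/\epsilon)^C$ for a sufficiently large constant $C$. With probability at least $1-2^{-n}$, Lemma 4 applies, and we can compute in polynomial time numbers $D_p$ with*
$$\|D-d'\|=O\big(\ell^2\sqrt n\,\epsilon^{1-1/t}/\alpha^2\big).$$

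**Proof:** There are $(n/\epsilon)^{O(n)}$ possibilities for $T$ and $\mathcal H$ satisfying Lemma 4. For each, consider the functions $x_ix_j$, $\phi_p$, $(\phi_p-\phi)(x_p-\mu_p)$, and the entries of $\Psi$ and $\Psi^{\otimes t}$. By Hoeffding's inequality and a union bound, with the stated probability all their averages over the original columns are within $\epsilon/(9n)^t$ of their expectations.

We assume this event, so it does not matter that $T$ depends on the data. In particular, every $s_M$ has average at most $H^t$ over the original columns.

*Filtering.* Give each observed column $x^{(i)}$ the weight $z_i=1$. Maximize $\frac1k\sum_iz_is_M(x^{(i)})$ over tests, to additive accuracy $H^t$. This is a semidefinite program of size $n^{O(t)}$. If the value found exceeds $3H^t$, multiply each $z_i$ by $1-s_M(x^{(i)})/(18n)^t$ and repeat.

Each round lowers the average weight by at least $(18n)^{-t}$, so there are polynomially many rounds. In each round the inserted columns lose more weight than the original ones. Hence the original columns lose at most $\epsilon k$ in total. At the end, every test has value at most $4H^t$.

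Put $\hat\Psi=\frac1k\sum_iz_i\Psi(x^{(i)})$. Compared with the original sample, this average has gained mass at most $\epsilon$ and lost mass at most $2\epsilon$. For a signed matching $a$, apply Hölder's inequality to both parts, using the test $a^{\otimes t}$. The change in the average of $\langle a,\Psi\rangle$ is at most
$$\epsilon^{1-1/t}(4H^t)^{1/t}+(2\epsilon)^{1-1/t}H .$$
Thus $\|\hat\Psi-\mathbb E\Psi\|=O(H\epsilon^{1-1/t})$.

*Estimating the distances.* We have
$$R_p=\mu_p+\frac{\mathbb E\Psi_p+\mathbb E[(\phi_p-\phi)(x_p-\mu_p)]}{\mathbb E\phi_p}.$$
Define $\hat R_p$ by using $\hat\Psi_p$ for the first expectation and plain averages over the observed columns for the other two.

The second term of the numerator is then off by $O(\epsilon/\sqrt n)$, since its integrand is $O(1/\sqrt n)$. The denominator is off by $O(\epsilon)$, and the true numerator is $O(\beta)$. So
$$\|\hat R-R\|=O\big(H\epsilon^{1-1/t}+\sqrt n\,\epsilon+n\beta\epsilon\big)=O(H\epsilon^{1-1/t}).$$

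Clip $\hat R_p$ to $[\alpha,1]$ and let $D_p=-\ln\hat R_p$. This multiplies the error by at most $1/\alpha$. Lemma 7 adds $O(n\beta^2+\sqrt n\,\beta)$, which is $O(\ell^2\sqrt n\,\epsilon/\alpha)$ by (2). ∎

## 3.3 Matching Closeness Implies $RF$ Closeness

We now fit a tree to one bag. The errors in $D$ vary from species to species, and we do not know which species are reliable. This is a form of the problem of fitting with varying tolerances raised at the end of [11].

**Lemma 10** *If two trees on the same species satisfy $|d_1(i,j)-d_2(i,j)|\le b_i+b_j$ for all $i,j$, where $b_i\ge0$, then their $RF$ distance is at most $48\sum_ib_i$.*

**Proof:** Number the species so that $b_1\le b_2\le\cdots$, and root both trees at species 1. Then $|g_1(i,j)-g_2(i,j)|\le3b_j$ for $i\le j$.

Let $F(h)$ be the number of sets that are classes at depth $h$ in exactly one of the trees. Then $RF\le\int_0^\infty F(h)\,dh$. We insert the species in order and follow the growth of $F$.

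Consider species $j\ge2$, and let $i<j$ maximize $g_1(i,j)$. Call $h$ exceptional if it is within $3b_j$ of $g_1(i,j)$ or of $g_1(j,j)$. The exceptional depths have measure at most $12b_j$. At each of them, $F(h)$ grows by at most 4.

At any other depth, one of three things happens in both trees: $j$ is absent, $j$ forms a class alone, or $j$ joins the class of $i$. In the first two cases $F(h)$ is unchanged. In the third, the two classes of $i$ are either equal before and after, or different before and after, and $F(h)$ is again unchanged. ∎

**Lemma 11** *Given a symmetric matrix $D$ with zero diagonal on $m\ge2$ species, we can find in polynomial time a tree whose $RF$ distance from every tree, with metric $d$, is $O(\log m)\,\|D-d\|$.*

**Proof:** For the analysis, repeatedly take the two remaining species with the largest $|D-d|$, assign this value to both as $a_i$, and remove them. A leftover species gets $a_i=0$. Then $|D-d|(i,j)\le\max(a_i,a_j)$ and $\sum a_i\le2\|D-d\|$.

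The algorithm finds substitutes for the unknown $a_i$. The *defect* of a quadruple, with repetitions allowed, is
$$D(i,j)+D(i',j')-\max\big(D(i,i')+D(j,j'),\ D(i,j')+D(j,i')\big).$$
Repeatedly take the remaining quadruple of largest defect, assign this value to its members as $v_i$, and remove them. Round the positive $v_i$ up to powers of 2.

A tree metric has no positive defect, so a defect of $D$ is at most four times the largest $a_i$ in the quadruple. Hence $\sum v_i\le32\sum a_i$. Also, every defect is at most the largest $v_i$ in its quadruple.

Let $\rho$ minimize $v$, and put $G(i,j)=(D(\rho,i)+D(\rho,j)-D(i,j))/2$. Write $v_{ij}=\max(v_i,v_j)$. The bounds on defects give $G(i,j)\ge-v_{ij}$ and
$$G(i,j)\ge\min(G(i,u),G(u,j))-\max(v_i,v_u,v_j).$$
Let $h=\lceil\log_2m\rceil$. By halving, a chain from $i$ to $j$ with at most $m$ steps, all of whose members have $v\le v^*$, satisfies
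$$G(i,j)\ge\min_{\text{steps}}G-hv^*.\tag{6}$$

We now use a weighted form of the construction in [13, 1]. Put $G^-(i,j)=G(i,j)-2hv_{ij}$ and
$$\tilde g(i,j)=\max\Big(0,\ \max_{\text{chains from }i\text{ to }j}\ \min_{\text{steps}}G^-\Big).$$
Chains have at least one step, and a step from $i$ to itself is allowed. This is a bottleneck path computation. The function $\tilde g$ is symmetric and nonnegative, and $\tilde g(i,j)\ge\min(\tilde g(i,u),\tilde g(u,j))$ for all $i,u,j$. So it gives the depths of common ancestors in a tree. We output this tree.

We claim that $|\tilde g-G|(i,j)\le2hv_{ij}$. The one-step chain gives the lower bound. For the upper bound, take an optimal chain with at most $m$ steps.

Suppose the largest value $v^*$ on the chain exceeds $v_{ij}$. Take a maximal run of species with value $v^*$. The two species $u,u'$ flanking the run have values at most $v^*/2$. Each step between them has $G=G^-+2hv^*$. By (6), $G^-(u,u')$ is at least the minimum of $G^-$ over these steps, so we may delete the run.

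After all such deletions, every value on the chain is at most $v_{ij}$. Then (6) and $G(i,j)\ge-v_{ij}$ prove the claim.

It follows that $|\tilde d-D|(i,j)\le8hv_{ij}$. Now apply Lemma 10 with $b_i=a_i+8hv_i$. ∎

## 3.4 Analysis of the Algorithm

It remains to assemble the local trees. Let $\mathcal T$ consist of the clusters of $S$, the singletons, and $X$. Any two members are nested or disjoint. Each member $B\ne X$ has a parent $A$, and $\mathrm{top}(B)=\mathrm{bot}(A)$. Here top and bot still refer to $S$.

In a window $W$ with bag $Y$, we name a split of $Y$ by its side $\sigma$ that avoids the outgroup $o$. A set $B\in\mathcal T$ induces $\sigma(B)=B\cap Y$ if $o\notin B$, and $\sigma(B)=Y\setminus B$ otherwise. Let $w^W_\sigma$ be the sum of $w'_B$ over all $B$ with $\sigma(B)=\sigma$. These are the lengths of $S'$ restricted to $Y$.

**Lemma 12** *Let $A\in\mathcal T$ have at least two elements and meet $C\in\Pi_{j-1}$. Suppose $j\lambda-6\delta\le\mathrm{bot}(A)\le(j+1)\lambda+6\delta$. Then $W=(j,C)$ is a window, $A\subseteq C$, and every child $A'$ of $A$ is a union of cells. Moreover, for $u\in A'\cap Y$ and $B\in\mathcal T$, the following are equivalent:*
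$$u\in B\subseteq A';\qquad u\in\sigma(B)\subseteq A';\qquad u\in\sigma(B)\subsetneq A\cap Y .$$

**Proof:** Any two species of $A$ have $g_0\ge\mathrm{bot}(A)-\delta>(j-1)\lambda$. So $A\subseteq C$, and in particular $o\notin A$. A species in $A'$ and a species outside $A'$ have $g_0\le\mathrm{bot}(A)+\delta<(j+2)\lambda$. So each child is a union of cells. There are at least two children, so $W$ is a window and $A'\cap Y\subsetneq A\cap Y$.

The first condition now implies the second, and the second implies the third. Assume the third.

If $o\in B$, then $u\notin B$. So $B$ is not nested with $A$ and must be disjoint from it. This gives $\sigma(B)\supseteq A\cap Y$, a contradiction. Hence $o\notin B$. Then $B$ contains $u$ but not all of $A$, so $B\subseteq A'$. ∎

Let $\hat w^W$ be the lengths that Lemma 11 produces for window $W$. For a nonempty set $B\subsetneq X$, put $j=\lfloor\mathrm{top}_0(B)/\lambda\rfloor$. If $B$ is a union of cells of a window $(j,C)$, call this its *upper window*. Define its *lower window* in the same way, using $\mathrm{bot}_0(B)$.

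Call $B$ *sure* if $|B|\ge2$ and $w^0_B>2\delta$. Sure sets lie in both $\mathcal H$ and $\mathcal T$. By Lemma 12, every member of $\mathcal T\setminus\{X\}$ has an upper window, and every sure set has a lower window.

We estimate the lengths as follows, writing $W,Y$ for the upper window and its bag, and $W',Y'$ for the lower window and its bag.

- If $B$ is sure, let $u=\mathrm{rep}(B)$, which lies in both bags. Put
$$\hat w_B=\sum_{\sigma:\ u\in\sigma\subseteq B}\hat w^W_\sigma-\sum_{\sigma:\ u\in\sigma\subsetneq B\cap Y'}\hat w^{W'}_\sigma .$$
- If $B$ is not sure but has an upper window, put $\hat w_B=\hat w^W_{B\cap Y}$.
- Otherwise put $\hat w_B=0$.

Only polynomially many of these numbers are nonzero, and we can list them from the local trees.

**Lemma 13** *From these numbers we can compute in polynomial time a CFT $\hat S$ with*
$$RF(\hat S,S')\le(2\ell+1)\sum_W\sum_\sigma|\hat w^W_\sigma-w^W_\sigma| .$$

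**Proof:** We first show that the formulas return $w'_B$ when $\hat w^W=w^W$ for all $W$.

Case 1: $B$ is sure. Apply Lemma 12 to the parent of $B$ in $W$, and to $B$ in $W'$. The first sum is the total length in $S'$ of the clusters $B_1$ with $u\in B_1\subseteq B$. The second is the same total with $B$ left out. Their difference is $w'_B$.

Case 2: $B\in\mathcal T$ is not sure. For a singleton, apply Lemma 12 to its parent. Otherwise $w_B\le4\delta$, so the lemma applies to both $B$ and its parent in the upper window. The subtraction of Case 1, with any $u\in B\cap Y$, leaves exactly $w^W_{B\cap Y}$.

Case 3: $B\notin\mathcal T$ has an upper window $(j,C)$. We show that no $B_1\in\mathcal T$ has $\sigma(B_1)=B\cap Y$. Suppose one does.

Since $\mathrm{top}_0(B)\ge j\lambda$, the maximum defining it is attained by two cell representatives, $u\in B$ and $u'\notin B$. Let $A$ be the smallest member of $\mathcal T$ that contains $u$ and some cell representative outside $B$. Then $|\mathrm{bot}(A)-\mathrm{top}_0(B)|\le\delta$, so Lemma 12 applies.

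Let $A'$ be the child of $A$ containing $u$. By minimality, $A'\cap Y\subseteq B$. The set $\sigma(B_1)$ contains $u$ but not all of $A\cap Y$. The last paragraph of the proof of Lemma 12 uses only these two facts, and gives $B_1\subseteq A'$. Hence $B\cap Y=A'\cap Y$. Both $B$ and $A'$ are unions of cells, so $B=A'\in\mathcal T$, a contradiction.

The formulas are linear. A given $\hat w^W_\sigma$ occurs for at most one set that is not sure. The sure sets for which it occurs satisfy $\mathrm{rep}(B)\in\sigma\subseteq B$, so they are nested and share a representative. There are at most $\ell$ of them, and each uses it at most twice. Therefore $\sum_B|\hat w_B-w'_B|$ obeys the stated bound.

Finally, set negative values to 0. While two sets of positive length are neither nested nor disjoint, subtract the smaller length from both. One of the two is not in $\mathcal T$, and its error falls by the amount subtracted. So the total error does not increase. Each step removes a set, and the sets that remain form a tree. Deleting $r$ does not increase the error either. ∎

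**Theorem 3** *For every $\gamma\in(0,1)$ there is a constant $C$ with the following property. Let $S$ be an $\alpha$-bounded CFT on $n$ species, with uniform root, and suppose that*
$$\eta=C\sqrt n\,\epsilon^{1-\gamma}/\alpha^2\le1 .$$
*Given $\alpha$, $\epsilon$ and an $\epsilon$-corrupted sample of $k\ge(n/\epsilon)^C$ columns, the algorithm runs in time polynomial in $k$. With probability at least $1-2^{-n}$, it outputs a CFT $\hat S$ with*
$$V(\hat S,S)\le RF(\hat S,S)\le\eta .$$

**Proof:** For large $C$, the hypothesis implies (2). The matching norm is the sum of the matching norms of the separate windows. So Lemmas 9, 11 and 13 give
$$RF(\hat S,S')=O\big(\ell^4\sqrt n\,\epsilon^{1-1/t}/\alpha^2\big).$$
By Lemma 7, the same bound holds for $RF(\hat S,S)$. Since $\epsilon\le n^{-1/2}$, we have $\ell^4=O(\epsilon^{-\gamma/2})$. Also $1/t\le\gamma/2$. Inequality (1) completes the proof. ∎

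When $\eta>1$, the bound $V\le2\eta$ holds for any output. The theorem also lets us approximate the best tree for an arbitrary source of columns.

**Corollary 1** *Fix $\alpha,c>0$ and $0<\gamma\le1/2$. Let $P$ be any distribution on $\{\pm1\}^n$, and let $\mathrm{OPT}$ be its variational distance from the nearest $\alpha$-bounded CFT. From samples of $P$, in time polynomial in $n$, we can find with probability $1-o(1)$ a CFT at distance $O(n^{1/2+\gamma}\,\mathrm{OPT}+n^{-c})$ from $P$. The constant depends on $\alpha$, $c$ and $\gamma$.*

**Proof:** Let $S$ be the nearest tree and let $\epsilon_0=\max(\mathrm{OPT},n^{-c-1})$. By coupling, a large sample from $P$ is, with high probability, an $\epsilon_0$-corrupted sample from $S$.

Apply Theorem 3 with parameter $\gamma/(c+1)$, for each power of two $\epsilon\ge n^{-c-1}$ with $\eta(\epsilon)\le1$. Following Lepski's rule, choose the smallest $\epsilon$ whose output is within $RF$ distance $2\eta(\epsilon')$ of the output for every larger $\epsilon'$.

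The first power of two $\epsilon^*\ge\epsilon_0$ passes this check. So the chosen tree is within $3\eta(\epsilon^*)=O(n^{1/2+\gamma}\epsilon_0)$ of $S$. If $\eta(\epsilon^*)>1$, the claim holds for any output. ∎

**Remark.** The algorithm uses the data only through $n^{O(t)}$ averages of bounded functions, and its analysis tolerates errors of $\epsilon n^{-O(t)}$ in them. For inverse polynomial $\epsilon$, it is therefore an algorithm of the kind that Theorem 2 covers.

**Remark.** For the $RF$ distance, an error of order $\sqrt n\,\epsilon$ is unavoidable for every algorithm. Take a star with change probability $1/4$ on all edges, and lengthen each edge by a small constant times $\epsilon/\sqrt n$. By Pinsker's inequality, the two stars are within variational distance $\epsilon$. The adversary can therefore turn a large sample of one into a sample of the other.

# 4 Conclusion

For $\alpha$-bounded Cavender-Farris trees with a uniform root, an $\epsilon$ fraction of arbitrary columns costs $O(\sqrt n\,\epsilon^{1-\gamma}/\alpha^2)$ in variational distance in polynomial time. For constant $\alpha\le1/10$ and inverse polynomial $\epsilon\le n^{-1/2}$, the exponent of $n$ is optimal among efficient statistical query algorithms. Exhaustive search loses no factor of $n$.

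Three gaps remain. First, our algorithm needs a bound on the diameter, although learning from clean data does not [6, 15]. We do not know whether the factor $\sqrt n$ can be achieved for all CFTs.

Second, the factor $\epsilon^{-\gamma}$ and the large polynomial sample size come from our use of moments of order about $2/\gamma$. A practical algorithm would need to avoid them.

Third, Theorem 2 applies only to statistical query algorithms, and its bound on the number of queries is quasi-polynomial. It would be useful to derive the same barrier from a standard hardness assumption, and to learn whether quasi-polynomial time allows an error independent of $n$.

## References

[1] R. Agarwala, V. Bafna, M. Farach, M. Paterson, and M. Thorup. On the approximability of numerical taxonomy (fitting distances by tree metrics). *SIAM J. Comput.*, 28, 1999.

[2] A. Ambainis, R. Desper, M. Farach, and S. Kannan. Nearly tight bounds on the learnability of evolution. *FOCS*, 1997.

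[3] S. Balakrishnan, S. Du, J. Li, and A. Singh. Computationally efficient robust sparse estimation in high dimensions. *COLT*, 2017.

[4] E. Boix-Adserà, G. Bresler, and F. Koehler. Chow-Liu++: Optimal prediction-centric learning of tree Ising models. *FOCS*, 2021.

[5] Y. Cheng, I. Diakonikolas, D. Kane, and A. Stewart. Robust learning of fixed-structure Bayesian networks. *NeurIPS*, 2018.

[6] M. Cryan, L. A. Goldberg, and P. Goldberg. Evolutionary trees can be learned in polynomial time in the two-state general Markov model. *SIAM J. Comput.*, 31, 2001.

[7] L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

[8] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, and A. Stewart. Robust estimators in high dimensions without the computational intractability. *FOCS*, 2016.

[9] I. Diakonikolas, D. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

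[10] I. Diakonikolas, D. Kane, A. Stewart, and Y. Sun. Outlier-robust learning of Ising models under Dobrushin's condition. *COLT*, 2021.

[11] M. Farach and S. Kannan. Efficient algorithms for inverting evolution. *J. ACM*, 46, 1999.

[12] V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, and Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. *J. ACM*, 64, 2017.

[13] M. Gromov. Hyperbolic groups. In *Essays in Group Theory*. Springer, 1987.

[14] S. Hopkins and J. Li. Mixture models, robustness, and sum of squares proofs. *STOC*, 2018.

[15] V. Kandiros, C. Daskalakis, Y. Dagan, and D. Choo. Learning and testing latent-tree Ising models efficiently. *COLT*, 2023.

[16] M. Kearns. Efficient noise-tolerant learning from statistical queries. *J. ACM*, 45, 1998.

[17] P. Kothari, J. Steinhardt, and D. Steurer. Robust moment estimation and improved clustering via sum of squares. *STOC*, 2018.

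[18] K. Lai, A. Rao, and S. Vempala. Agnostic estimation of mean and covariance. *FOCS*, 2016.

[19] E. Mossel and S. Roch. Learning nonsingular phylogenies and hidden Markov models. *Ann. Appl. Probab.*, 16, 2006.

[20] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[21] D. Robinson and L. Foulds. Comparison of weighted labelled trees. In *Combinatorial Mathematics VI*. Springer, 1979.

[22] F. Zhang and V. Y. F. Tan. Robustifying algorithms of learning latent trees with vector variables. *NeurIPS*, 2021.
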